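# Fair Aggregation with Overlapping Groups: Factor $1+\varepsilon$ for Footrule and a Tight Factor $2$ for Kendall-tau

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair rank aggregation asks for a consensus ranking whose prefixes meet quotas on protected groups. Existing guarantees assume disjoint groups or a matroid structure. In practice, a candidate belongs to one group for each protected attribute, and many prefixes matter. Even feasibility is then NP-hard, so an efficient algorithm must be allowed a small violation of the quotas.

We determine the optimal approximation factor in this general model under both classical metrics. Suppose there are $d$ candidates, each in at most $\Delta$ groups, with arbitrary lower and upper quotas on every prefix. Under the Spearman footrule, we give a polynomial-time $(1+\varepsilon)$-approximation with additive violation $O((\sqrt\Delta+1/\varepsilon)\log d)$. The logarithm disappears for disjoint groups, and also for a constant number of prefixes. For top-$k$ lists, we lose nothing in cost and incur violation $O(\sqrt\Delta)$, which is optimal.

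Through the Diaconis–Graham inequality, our algorithm is a $(2+\varepsilon)$-approximation under Kendall-tau. We prove that this loss is unavoidable. Factor $2-\varepsilon$ is NP-hard even with one input ranking, two attributes, and violation $d^{1-\gamma}$, for any fixed $\gamma>0$. Thus, under general quotas, optimizing the footrule is an optimal way to approximate the Kemeny objective.

## 1 Introduction

In *rank aggregation*, we are given $n$ rankings of $d$ candidates and seek a ranking of minimum total distance to them. The two standard distances are the *Spearman footrule*, which adds up the displacements of the candidates, and *Kendall-tau*, which counts inverted pairs. They are within a factor of two of each other (Diaconis & Graham, 1977). Without constraints, both objectives are well understood. The first is minimized by a matching computation (Dwork et al., 2001), and the second has a polynomial-time approximation scheme (Kenyon-Mathieu & Schudy, 2007).

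When a ranking allocates jobs or seats, its top positions are often subject to quotas. Wei et al. (2022) and Chakraborty et al. (2022) brought such quotas into aggregation, and their approach gives a $3$-approximation. Recently, Chakraborty, Mazumdar, Saha and Yan (2026a) studied the footrule objective with disjoint groups and one constrained prefix. They computed an optimal fair top-$k$ list and a $2$-approximate fair full ranking. They left overlapping groups, and quotas on many prefixes, as open directions.

Both features arise naturally. Gender, region and caste define different partitions of the same candidates, and a waiting list may be cut at any length. With both features we obtain the constraint model of Celis et al. (2018), in which deciding feasibility is NP-hard. Hence the first question: *if each quota may be missed by a few candidates, how close to the optimal fair cost can we get?*

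The second question concerns the metric. A recurring way to handle Kendall-tau is to solve the footrule problem and pay a factor of two (Wei et al., 2022; Chakraborty et al., 2026a,b). Since the unconstrained problem has an approximation scheme, this factor may look like an artifact of the method. *Can it be avoided?*

**Our Contribution.** We answer both questions. Let $\Delta$ be the largest number of groups that contain one candidate. The number of groups is unrestricted, and costs are always compared with the best *exactly* fair solution. We begin with top-$k$ lists.

**Theorem 1.1 (Informal).** *In polynomial time, one can find a top-$k$ list whose footrule cost is at most the fair optimum and which misses each top-$k$ quota by $O(\sqrt\Delta)$. A violation of $o(\sqrt\Delta)$ is NP-hard to guarantee.*

Our main algorithmic result concerns full rankings.

**Theorem 1.2 (Informal).** *For arbitrary groups and arbitrary quotas on all prefixes, one can find in polynomial time a $(1+\varepsilon)$-approximate footrule aggregate that misses each quota by $O((\sqrt\Delta+1/\varepsilon)\log d)$. The violation is $O(\sqrt\Delta+1/\varepsilon^2)$ for a constant number of prefixes, and $O(1/\varepsilon)$ for disjoint groups.*

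The exponent of the running time does not depend on $\varepsilon$, $\Delta$, or the number of prefixes. The result also covers top-list inputs and truncated outputs.

The algorithm rounds the assignment LP. Discrepancy theory can preserve the group counts, but it displaces candidates, and even a constant displacement per candidate may cost far more than the optimum. We resolve this separately at each cut of the ranking. Where few strands of the fractional solution cross a cut, we allow no displacement, and these few strands cannot disturb the group counts much. Where many strands cross, the LP already pays enough to absorb the displacement.

The same algorithm is a $(2+\varepsilon)$-approximation under Kendall-tau. Our main hardness result matches it.

**Theorem 1.3 (Informal).** *Under Kendall-tau, a $(2-\varepsilon)$-approximation is NP-hard, even with a single input ranking, two protected attributes, and violation $d^{1-\gamma}$.*

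The proof uses a concavity that separates the two metrics. Suppose that an evenly spread fraction $\theta$ of the candidates is exchanged between two adjacent intervals. The footrule cost is proportional to $\theta$, while the Kendall-tau cost is proportional to $2\theta-\theta^2$. We show that two attributes can impose linear equations on many such fractions at negligible extra cost.

**Related Works.** For disjoint groups, Chakraborty, Le and Yan (2026b) gave an exact randomized footrule algorithm when the numbers of groups and of prefixes are both constant. It yields factor $2$ under Kendall-tau. For arbitrarily many groups and constantly many prefixes, they obtained additive error $\varepsilon nd^2$ and showed that exact optimization is NP-hard. With arbitrarily many groups and prefixes, the best known footrule factor is $3$. Under Kendall-tau, Chakraborty et al. (2025) obtained factor $2+\varepsilon$ for one prefix and $2.881$ for block fairness, and Ando and Yokoi (2026) extended these bounds to matroids and flag matroids. All these algorithms meet the quotas exactly, so for disjoint groups our bounds complement theirs. None of them handles general overlapping groups.

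Celis et al. (2018) treated overlapping groups for a utility objective with the Monge property. For upper quotas, under a condition ensuring feasibility, they obtained factor $\Delta+2$ while exceeding the quotas by a factor of two.

Our rounding builds on several known ideas. Repeated halving is the passage from discrepancy to rounding of Lovász et al. (1986). Arora et al. (2002) rounded fractional assignments by merging matchings in pairs and breaking long cycles, with errors of order $\sqrt d$ up to logarithms. Lemma 4.2 below is the classical two-permutation argument (Spencer, 1994), and Lemma 4.5 follows Srinivasan (1997). We also use the recent solution of the Komlós problem (Guo et al., 2026a,b). The new ingredient is the cut-by-cut bound that makes the loss in cost multiplicative.

On the hardness side, deriving hard quadratic programs from two-prover games goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995). Our encoding of equations by quotas is in the spirit of the universality of three-way transportation polytopes (De Loera & Onn, 2006).

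## 2 Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$, where $d\ge2$. A ranking $\sigma$ is a permutation of $[d]$, and $\sigma(i)$ is the position of candidate $i$. *Cut $t$* separates the positions $\le t$ from the positions $>t$. The groups $G_1,\dots,G_g$ are arbitrary subsets of $[d]$, and each candidate lies in at most $\Delta\ge1$ of them. An *attribute* is a family of groups that partitions $[d]$. We write
$$N_{a,t}(\sigma)=|\{i\in G_a:\sigma(i)\le t\}|.$$

**Definition 2.1 (Fair Ranking).** We are given a set $T\subseteq[d]$ of prefix lengths and integer quotas $\ell_{a,t}\le u_{a,t}$ for $a\in[g]$ and $t\in T$. A ranking $\sigma$ is *$V$-fair* if
$$\ell_{a,t}-V\le N_{a,t}(\sigma)\le u_{a,t}+V\qquad\text{for all }a\in[g],\ t\in T.$$
It is *fair* if it is $0$-fair.

Top-$k$ proportional fairness is the case $T=\{k\}$ with quotas $\lfloor\alpha_ak\rfloor$ and $\lceil\beta_ak\rceil$. Block fairness and strict fairness correspond to larger sets $T$.

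**Distance metric.** The footrule distance is $F(\pi,\sigma)=\sum_i|\pi(i)-\sigma(i)|$. The Kendall-tau distance $\kappa(\pi,\sigma)$ is the number of pairs that $\pi$ and $\sigma$ order differently. Diaconis and Graham (1977) proved that $\kappa\le F\le2\kappa$.

**Fair Rank Aggregation.** Let $S$ be a list of $n$ input rankings. The objective $\mathrm{Obj}(\sigma)$ is the sum of the distances from $\sigma$ to the members of $S$. Its minimum over fair rankings is $\mathrm{OPT}$.

**Definition 2.2.** A *$(c,V)$-approximation algorithm* returns, on every instance that has a fair ranking, a $V$-fair ranking $\sigma$ with $\mathrm{Obj}(\sigma)\le c\cdot\mathrm{OPT}$.

Our algorithms may use randomness. Their guarantees always hold, and their expected running time is polynomial.

We treat a slightly more general footrule objective. Given a nondecreasing function $\varphi:[d]\to\mathbb Q$ and rational numbers $z_\pi(i)$, let
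$$\mathrm{Obj}(\sigma)=\sum_iw_{i,\sigma(i)},\qquad w_{ij}=\sum_{\pi\in S}|z_\pi(i)-\varphi(j)|.$$
The usual footrule has $z_\pi=\pi$ and $\varphi(j)=j$. Taking $\varphi(j)=\min(j,k+1)$ gives the *top-$k$ objective* of Fagin et al. (2003), used by Chakraborty et al. (2026a), which depends only on the first $k$ entries of $\sigma$. Top-list inputs are handled by the choice of $z_\pi$. The triangle inequality gives
$$|w_{ij}-w_{ij'}|\ \le\ n\,|\varphi(j)-\varphi(j')|\ \le\ w_{ij}+w_{ij'}.\tag{1}$$

## 3 Fair Top-$k$ Rank Aggregation

In this section, we set up the LP and prove the algorithmic part of Theorem 1.1.

**Theorem 3.1.** *For $T=\{k\}$ and the top-$k$ objective, there is a polynomial-time $(1,O(\sqrt\Delta))$-approximation algorithm.*

**LP formulation.** For any $T$ and any footrule objective, consider minimizing $\sum_{i,j}w_{ij}x_{ij}$ over doubly stochastic $d\times d$ matrices $x$ subject to
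$$\ell_{a,t}\le\sum_{i\in G_a}\sum_{j\le t}x_{ij}\le u_{a,t}\qquad(a\in[g],\ t\in T).$$
The value of this LP is at most $\mathrm{OPT}$.

**Lemma 3.2.** *Let $R_0$ be the power of two with $d^3\le R_0<2d^3$. In polynomial time, one can find $R_0$ rankings whose average objective is at most $\mathrm{OPT}$, and whose average $N_{a,t}$ lies in $[\ell_{a,t}-1,u_{a,t}+1]$ for all $a$ and $t\in T$.*

*Proof.* By Birkhoff's theorem, write an optimal LP solution as a convex combination of at most $d^2$ rankings. For a ranking with coefficient $\mu$, take $\lfloor\mu R_0\rfloor$ copies. Fill the at most $d^2$ remaining places with the cheapest ranking of the combination. This transfers a weight of at most $d^2/R_0\le1/d$ to the cheapest ranking. So the average cost does not increase, and each average count changes by at most $1$. ∎

We use the constructive Komlós theorem. Existence is proved by Guo et al. (2026a), and an algorithm in real arithmetic is given by Guo et al. (2026b). See Anand and Chen (2026) for polynomial expected bit complexity.

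**Theorem 3.3.** *There are an absolute constant $C_0$ and a polynomial-time algorithm that, given rational vectors $v_1,\dots,v_m$ with $\|v_e\|_2\le1$, finds $\chi\in\{\pm1\}^m$ with $\|\sum_e\chi_ev_e\|_\infty\le C_0$.*

*Proof of Theorem 3.1.* Truncate the rankings of Lemma 3.2 to top-$k$ lists. Each list is a matching between candidates and $[k]$ that covers $[k]$. The objective is an affine function of the incidence vector of this matching. We show how to pass from $R$ lists to $R/2$ lists.

Pair the lists arbitrarily. In the symmetric difference of a pair $\tau,\tau'$, each position has degree $0$ or $2$. Hence each component is either an alternating cycle, or an alternating path from a candidate $i$ listed only in $\tau$ to a candidate $i'$ listed only in $\tau'$. Keep the common edges. In each component, take the edges of $\tau$ (sign $+1$) or those of $\tau'$ (sign $-1$). Every choice of signs gives a top-$k$ list.

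Let $y_i\in\{0,1\}^g$ be the membership vector of candidate $i$. Give each path the vector $y_i-y_{i'}$ and each cycle the zero vector. These vectors have norm at most $\sqrt{2\Delta}$. Scale them and apply Theorem 3.3 once, to the components of all pairs together. The total group counts of the new lists equal half the old totals plus half the signed sum of the vectors. So each average count changes by at most $C_0\lceil\sqrt{2\Delta}\rceil/R$.

Negating all signs gives the same bound. The two outcomes together use each edge exactly as often as the old lists did. Hence the cheaper outcome has average cost at most the old average, and we keep it.

Repeating this for $R=R_0,R_0/2,\dots,2$ leaves one list. Its cost is at most $\mathrm{OPT}$, and its violation is at most $1+C_0\lceil\sqrt{2\Delta}\rceil$. ∎

## 4 Approximate Fair Full Rank Aggregation

For full rankings, a single alternating cycle can change a group count by $\Omega(d)$, so the preceding argument fails. In this section, we prove the following theorem.

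**Theorem 4.1.** *For every $\varepsilon\in(0,1]$, fair rank aggregation with a footrule objective has a $(1+\varepsilon,V)$-approximation algorithm that runs in time polynomial in the input size, where*

1. *$V=O((\sqrt\Delta+1/\varepsilon)\log d)$ in general;*
2. *$V=O(b^2(\sqrt\Delta+1/\varepsilon^2))$ if $|T|=b$;*
3. *$V=O(1/\varepsilon)$ if the groups are disjoint.*

*Under Kendall-tau, there is a $(2+\varepsilon,V)$-approximation algorithm with the same bounds on $V$.*

**Tokens and edges.** An *$R$-arrangement* $Y$ gives each candidate $R$ tokens and places exactly $R$ tokens on each position. A $1$-arrangement is a ranking. A token of candidate $i$ at position $j$ has weight $w_{ij}$. Let $W(Y)$ be the total weight, and let $\mathrm{Obj}(Y)=W(Y)/R$. Let $N_{a,t}(Y)$ be the number of tokens of $G_a$ at positions $\le t$, divided by $R$.

An *edge* is a pair of tokens: a left token at a position $p$ and a right token at a position $q\ge p$. It *crosses* cut $t$ if $p\le t<q$. A sign $\chi_e=+1$ selects the left token of $e$, and $\chi_e=-1$ selects the right one. For a set $E'$ of disjoint edges, let $\chi_t(E')$ be the sum of the signs of the edges of $E'$ that cross $t$. Checking one edge at a time gives
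$$\#\{\text{selected tokens of }E'\text{ at positions}\le t\}=\tfrac12\Big(\#\{\text{tokens of }E'\text{ at positions}\le t\}+\chi_t(E')\Big).\tag{2}$$

Sort the tokens of $E'$ by position, breaking ties arbitrarily. The *couples* of $E'$ are the first and second tokens, the third and fourth, and so on.

**Lemma 4.2.** *Any set $E'$ of disjoint edges can be signed in polynomial time so that exactly one token of each couple is selected. Then $|\chi_t(E')|\le1$ for all $t$, and $\chi_t(E')=0$ whenever an even number of edges of $E'$ cross $t$.*

*Proof.* The edges and the couples are two perfect matchings on the same tokens, so their union is bipartite. Select one side. The tokens at positions $\le t$ consist of whole couples and at most one further token. So (2) gives $|\chi_t(E')|\le1$. Finally, a sum of an even number of signs is even. ∎

**Halving an arrangement.** Fix an $R$-arrangement $Y$ with $R$ even and $R\le R_0$. Pair the tokens of each candidate arbitrarily, and call the resulting edge set $E$. Note that $|E|\le d^4$. Let $E_a$ consist of the edges of the candidates in $G_a$.

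Let $c_t$ be the number of edges of $E$ that cross $t$. Exactly $tR$ tokens lie at positions $\le t$, so $c_t$ is even. Put $\lambda_t=n(\varphi(t+1)-\varphi(t))\ge0$ for $1\le t<d$. Summing the second inequality of (1) over $E$ gives
$$\sum_t\lambda_tc_t\le W(Y).\tag{3}$$
By the first inequality of (1), moving a token raises its weight by at most the sum of $\lambda_t$ over the cuts it passes.

We call a signing of $E$ *$(\delta,B)$-good* if

- (G1) $|\chi_t(E)|\le\delta c_t$ for every cut $t$, and
- (G2) $|\chi_t(E)|\le B$ and $|\chi_t(E_a)|\le B$ for all $t\in T$ and $a\in[g]$.

Throughout, $\delta\in(0,1]$.

**Lemma 4.3.** *From a $(\delta,B)$-good signing, one can compute an $(R/2)$-arrangement $Y'$ with*
$$\mathrm{Obj}(Y')\le(1+\delta)\,\mathrm{Obj}(Y),\qquad|N_{a,t}(Y')-N_{a,t}(Y)|\le 2B/R\quad(a\in[g],\ t\in T).\tag{4}$$

*Proof.* The signing $-\chi$ is also good, and it selects the complementary tokens. So we may assume that the selected tokens weigh at most $W(Y)/2$. Discard the other tokens. Sort the selected tokens by position and redistribute them in this order, $R/2$ per position. This defines $Y'$.

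Before and after the redistribution, the tokens at positions $\le t$ form an initial segment of the sorted order. By (2), its length changes from $tR/2+\chi_t(E)/2$ to $tR/2$. So exactly $|\chi_t(E)|/2$ tokens pass cut $t$. By (G1) and (3),
$$W(Y')\le\frac{W(Y)}2+\frac12\sum_t\lambda_t|\chi_t(E)|\le(1+\delta)\frac{W(Y)}2.$$
For $t\in T$, the new number of tokens of $G_a$ at positions $\le t$ differs from half the old number by at most $(|\chi_t(E_a)|+|\chi_t(E)|)/2\le B$. Dividing both estimates by $R/2$ gives (4). ∎

**Quotas on every prefix.** To construct a good signing, we use partial coloring.

**Theorem 4.4 (Lovett & Meka, 2015).** *Let $v_1,\dots,v_M\in\mathbb R^m$ and $x\in[-1,1]^m$. Let $\rho_1,\dots,\rho_M\ge0$ satisfy $\sum_je^{-\rho_j^2/16}\le m/16$. For any small $\eta>0$, an algorithm running in time $\mathrm{poly}(m,M,1/\eta)$ finds, with probability at least $0.1$, a point $x'\in[-1,1]^m$ such that $|\langle x'-x,v_j\rangle|\le\rho_j\|v_j\|_2$ for all $j$, and $|x'_e|\ge1-\eta$ for at least $m/2$ coordinates $e$.*

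**Lemma 4.5.** *Let $\mathcal L_1,\mathcal L_2$ be families of linearly ordered subsets of an $m$-element set. Suppose each element lies in at most $D_r\ge1$ members of $\mathcal L_r$. In polynomial time, one can sign the elements so that every initial segment of every member of $\mathcal L_r$ has sum $O(\sqrt{D_r}\log2m)$ in absolute value, for $r=1,2$.*

*Proof.* Start from $x=0$ and take $\eta\le1/m$. Call $e$ *active* while $|x_e|<1-\eta$. Consider a round with $m'$ active elements, and restrict all ordered sets to these elements.

For each $s\ge0$, cut each ordered set, from the front, into blocks of exactly $2^s$ elements, and ignore the remainder. The family $\mathcal L_r$ yields at most $D_rm'/2^s$ such blocks. Let $s_r=\lceil\log_2(256D_r)\rceil$. Give a block the threshold $\rho=0$ if $s\ge s_r$, and $\rho=6\sqrt j$ if $s=s_r-j$ with $j\ge1$. Since $e^{-36j/16}\le4^{-j}$, each family contributes at most
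$$\frac{m'}{128}+\frac{m'}{256}\sum_{j\ge1}2^j4^{-j}<\frac{m'}{32}$$
to the sum in Theorem 4.4. Apply that theorem to the indicator vectors of the blocks, repeating until it succeeds.

An initial segment is a disjoint union of at most one block of each size. So in this round its sum changes by at most
$$\sum_{j\ge1}6\sqrt j\,2^{(s_r-j)/2}=O(\sqrt{D_r}).$$
After $O(\log2m)$ rounds, $O(1)$ elements are active. Rounding all coordinates to the nearest sign then changes each sum by $O(1)$. ∎

**Lemma 4.6.** *A $(\delta,B)$-good signing with $B=O((\sqrt\Delta+1/\delta)\log d)$ can be found in polynomial time.*

*Proof.* Let $h>0$ be a threshold, fixed below. Call a cut $t\in\{0,\dots,d\}$ *thin* if $c_t\le h$. The cuts $0$ and $d$ are thin. Let $E^{\rm out}$ consist of the edges that cross some thin cut, and let $E^{\rm in}=E\setminus E^{\rm out}$.

The cuts crossed by an edge form an interval. So an edge of $E^{\rm out}$ that crosses $t$ also crosses the largest thin cut $\le t$ or the smallest thin cut $\ge t$. Therefore,
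$$\text{at most }2h\text{ edges of }E^{\rm out}\text{ cross any given cut.}\tag{5}$$

Sign $E^{\rm out}$ by Lemma 4.2. To sign $E^{\rm in}$, order it once by the position of the left token and once by the position of the right token. These two orders form $\mathcal L_1$. Their restrictions to the sets $E^{\rm in}\cap E_a$ form $\mathcal L_2$. Thus $D_1=2$ and $D_2=2\Delta$.

The edges crossing $t$ are those whose left token is at a position $\le t$, minus those whose right token is at a position $\le t$. Both sets are initial segments. So Lemma 4.5 gives, for an absolute constant $C$,
$$|\chi_t(E^{\rm in})|\le C\log d,\qquad|\chi_t(E^{\rm in}\cap E_a)|\le C\sqrt\Delta\log d.$$

Set $h=(1+C\log d)/\delta$. At a thin cut, all crossing edges lie in $E^{\rm out}$ and their number is even, so $\chi_t(E)=0$. At any other cut,
$$|\chi_t(E)|\le1+C\log d=\delta h<\delta c_t.$$
This proves (G1) and the first part of (G2). By (5), we have $|\chi_t(E_a)|\le2h+C\sqrt\Delta\log d$, which proves the second part. ∎

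**Quotas on few prefixes.** Here the Komlós theorem removes the logarithm.

**Lemma 4.7.** *If $|T|=b$, a $(\delta,B)$-good signing with $B=O(b^2(\sqrt\Delta+1/\delta^2))$ can be found in polynomial time.*

*Proof.* Let $C_1=1+\sqrt2\,(2C_0+1)$ and $h=\lceil(C_1/\delta)^2\rceil$. Partition the edges that cross a cut of $T$ into *bundles*, according to the set of cuts of $T$ that they cross. There are at most $b^2$ bundles.

Fix a bundle $H$ and a cut $k\in T$ that its edges cross. Order $H$ in two ways: by increasing position of the left token, and by decreasing position of the right token. The edges of $H$ crossing a cut $t$ form an initial segment of the first order if $t\le k$, and of the second order if $t\ge k$. Let $c_{H,t}$ be their number.

Obtain $H^{\rm in}$ from $H$ by removing the first $h$ edges of each order. Cut both induced orders of $H^{\rm in}$ into consecutive blocks of sizes $1,2,3,\dots$, the last block possibly being shorter. Give each edge of $H^{\rm in}$ a vector with the following nonzero entries:

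- $1/2$ in a coordinate common to all edges;
- $1/2$ in the coordinate of each of its two blocks;
- $1/(2\lceil\sqrt\Delta\rceil)$ in the coordinate of each of its groups.

These vectors have norm at most $1$. Theorem 3.3 gives signs whose sum, in absolute value, is at most $2C_0$ on $H^{\rm in}$ and on every block, and at most $2C_0\lceil\sqrt\Delta\rceil$ on every set $H^{\rm in}\cap E_a$.

An initial segment of length $p$ consists of $j\le\sqrt{2p}$ whole blocks and at most $j$ further edges. If some edge of $H^{\rm in}$ crosses $t$, then $c_{H,t}>h$, and therefore
$$1+|\chi_t(H^{\rm in})|\le C_1\sqrt{c_{H,t}}\le\delta\,c_{H,t}.\tag{6}$$

Let $E^{\rm out}$ consist of all edges outside the sets $H^{\rm in}$, and sign it by Lemma 4.2. If only edges of $E^{\rm out}$ cross $t$, then $\chi_t(E)=0$ because $c_t$ is even. Otherwise, sum (6) over the bundles $H$ for which an edge of $H^{\rm in}$ crosses $t$. Since $|\chi_t(E^{\rm out})|\le1$, this gives (G1).

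At a cut $t\in T$, either all edges of a bundle cross or none does. Hence $|\chi_t(E)|\le1+2C_0b^2$ and $|\chi_t(E_a)|\le b^2(2h+2C_0\lceil\sqrt\Delta\rceil)$, which gives (G2). ∎

**Disjoint groups.** In this case, we define thin cuts separately for each group, and move tokens only to positions held by their own group.

**Lemma 4.8.** *If the groups are disjoint, one can compute in polynomial time an $(R/2)$-arrangement $Y'$ that satisfies (4) with $B=O(1/\delta)$.*

*Proof.* By adding an unconstrained group, assume that the groups partition $[d]$. Let $h=2/\delta$, and let $c_{a,t}$ be the number of edges of $E_a$ that cross $t$. Let $E_a^{\rm out}$ consist of the edges of $E_a$ that cross some cut $t$ with $c_{a,t}\le h$. Let $E_a^{\rm in}=E_a\setminus E_a^{\rm out}$. As in (5), at most $2h$ edges of $E_a^{\rm out}$ cross any cut.

Regard the couples of $E_a^{\rm in}$ as a new edge set $\hat E_a$. At most one edge of $\hat E_a$ crosses a given cut $t$. If one does, then an odd number of tokens of $E_a^{\rm in}$ lie at positions $\le t$. In that case some edge of $E_a^{\rm in}$ crosses $t$, and so $c_{a,t}>h$.

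The edges in $\bigcup_a(E_a^{\rm out}\cup\hat E_a)$ cover every token exactly once. Apply Lemma 4.2 to them, and call the selected tokens *marked*. Since $R$ is even, each position has exactly $R/2$ marked tokens.

From each edge of $E_a^{\rm out}$, keep the marked token. From $E_a^{\rm in}$, keep the tokens selected by a separate application of Lemma 4.2. This keeps one token of each edge and one token of each couple. Negating all these signings replaces the kept tokens by their complement, so we may assume that the kept tokens weigh at most $W(Y)/2$.

In each couple of $\hat E_a$, move the kept token to the position of the marked token. The kept tokens now occupy exactly the places of the marked tokens, so they form an $(R/2)$-arrangement $Y'$. By (3), the moves add weight at most
$$\sum_t\lambda_t\,|\{a:c_{a,t}>h\}|\le\frac1h\sum_t\lambda_tc_t\le\frac\delta2W(Y).$$
This gives the cost bound in (4).

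The tokens of $G_a$ in $Y'$ occupy the places of the marked tokens of $E_a^{\rm out}\cup\hat E_a$. At most $2h+1$ of these edges cross any cut. So (2) gives $|N_{a,t}(Y')-N_{a,t}(Y)|\le(2h+1)/R$. ∎

**Description of the algorithm.** We halve repeatedly. The early rounds use a smaller $\delta$, which is affordable because each token then represents little mass.

> **Algorithm 1: Fair Rank Aggregation**
>
> 1. Superimpose the rankings of Lemma 3.2 to get an $R_0$-arrangement $Y$.
> 2. For $r=\log_2R_0$ down to $1$: set $\delta_r=\varepsilon2^{-r/4}/11$, and replace the $2^r$-arrangement $Y$ by a $2^{r-1}$-arrangement that satisfies (4) with $\delta=\delta_r$. Use Lemmas 4.6 and 4.3 in case 1, Lemmas 4.7 and 4.3 in case 2, and Lemma 4.8 in case 3.
> 3. Return the resulting ranking $\sigma$.

**Analysis of the algorithm.**

*Proof of Theorem 4.1.* There are $O(\log d)$ rounds on at most $2d^4$ tokens, so the running time is polynomial. Since $\sum_{r\ge1}\delta_r<\varepsilon/2$,
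$$\mathrm{Obj}(\sigma)\le\mathrm{OPT}\prod_r(1+\delta_r)\le e^{\varepsilon/2}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

Let $B(\delta)$ be the bound of the lemma in use. In all three cases, $B(\delta_r)=O(2^{r/2}B(\varepsilon))$. Hence the violation is at most
$$1+\sum_{r\ge1}\frac{2B(\delta_r)}{2^r}=O(B(\varepsilon)).$$

For Kendall-tau, we use the transfer in Chakraborty et al. (2026a, Appendix A). Run the algorithm for the usual footrule with parameter $\varepsilon/2$. For every fair ranking $\sigma^*$,
$$\sum_{\pi\in S}\kappa(\pi,\sigma)\le\sum_{\pi\in S}F(\pi,\sigma)\le\Big(1+\frac\varepsilon2\Big)\sum_{\pi\in S}F(\pi,\sigma^*)\le(2+\varepsilon)\sum_{\pi\in S}\kappa(\pi,\sigma^*).\qquad∎$$

## 5 Hardness Results

In this section, we show that the factor $2$ under Kendall-tau and the violation $O(\sqrt\Delta)$ are both optimal.

**Theorem 5.1.** *Fix $\varepsilon,\gamma\in(0,1)$. Given one ranking $\pi$, two attributes, prefix quotas, and a number $\Lambda$, it is NP-hard to distinguish the following cases.*

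- *YES: some fair ranking $\sigma$ has $\kappa(\pi,\sigma)\le\Lambda$.*
- *NO: every $d^{1-\gamma}$-fair ranking $\sigma$ has $\kappa(\pi,\sigma)>(2-\varepsilon)\Lambda$.*

*Consequently, there is no polynomial-time $(2-\varepsilon,d^{1-\gamma})$-approximation algorithm under Kendall-tau unless $\mathrm P=\mathrm{NP}$, and no randomized one unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

We reduce from Label Cover. An instance is a bipartite graph with sides $U$ and $U'$, in which all vertices of $U$ have the same positive degree, together with a map $\psi_{uu'}:\Sigma\to\Sigma$ for each edge. A labeling $f:U\cup U'\to\Sigma$ satisfies the edge $uu'$ if $\psi_{uu'}(f(u))=f(u')$.

**Theorem 5.2 (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).** *For every $\xi>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\xi$ fraction of the edges.*

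**Lemma 5.3.** *Fix $\eta\in(0,1)$. Suppose we are given equations $\sum_{v\in J}x_v=1$, for $J$ in a family $\mathcal J$ of nonempty subsets of $[m]$, together with a set $Z\subseteq[m]$ and an integer $K\ge1$. It is NP-hard to distinguish the following cases.*

- *YES: the equations have a $0/1$ solution with exactly $K$ ones in $Z$.*
- *NO: every $x\in[0,1]^m$ that satisfies each equation to within $\eta/10$ has $\sum_{v\in Z}(2x_v-x_v^2)\ge(2-\eta)K$.*

*Proof.* Apply Theorem 5.2 with $\xi=\eta/10$. Introduce variables $x_{u,c}$ and $y_{u',c}$ for $u\in U$, $u'\in U'$ and $c\in\Sigma$. For each vertex, require that its variables sum to $1$. For each edge $uu'$ and each label $c'$, require that
$$\sum_{c:\,\psi_{uu'}(c)=c'}x_{u,c}+\sum_{c''\ne c'}y_{u',c''}=1.$$
Let $Z$ index the variables $x_{u,c}$, and let $K=|U|$. A labeling that satisfies all edges gives the required $0/1$ solution.

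Now suppose that every labeling satisfies at most a $\xi$ fraction of the edges, and that all equations hold to within $\xi$. Subtracting the equation of $u'$ from an edge equation gives $y_{u',\psi_{uu'}(c)}\ge x_{u,c}-2\xi$.

Label the vertices independently, with probabilities proportional to their variables. Each normalizing sum lies in $(0,2]$. So the edge $uu'$ is satisfied with probability at least
$$\frac14\sum_cx_{u,c}\,y_{u',\psi_{uu'}(c)}\ge\frac14\sum_cx_{u,c}^2-\xi.$$
Averaging over the edges, and using regularity, gives $\sum_{u,c}x_{u,c}^2\le8\xi K$. Also $\sum_{u,c}2x_{u,c}\ge(2-2\xi)K$. The difference is at least $(2-10\xi)K=(2-\eta)K$. ∎

**The construction.** Take an instance of Lemma 5.3 with $\eta=\varepsilon/10$. Put
$$L=m+\sum_{J\in\mathcal J}|J|,\qquad M=\lceil8L^2/\eta\rceil,\qquad s=\lceil720L^3M^2/\eta\rceil^{\lceil1/\gamma\rceil}.$$

A *switch* consists of two *classes* $A,B$ of $s$ candidates each, and two *blocks* $P,Q$ of $s$ consecutive positions each, with $P$ before $Q$. The input ranking $\pi$ places $A$ on $P$ and $B$ on $Q$. The switch is *open* at a cut if $P$ lies before the cut and $Q$ lies after it. Each variable $v$ owns the following switches:

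- one *master*;
- one *reader* $(J,v)$ for each equation $J\ni v$;
- if $v\in Z$, the *loads* $(v,1),\dots,(v,M)$.

The blocks are laid out from left to right as follows.

1. The $P$-blocks of all masters.
2. For each equation $J$, a *segment* containing the $P$-blocks of its readers, followed by their $Q$-blocks.
3. For each $v\in Z$, a *segment* $P_1,\dots,P_M,Q_1,\dots,Q_M$, where $P_j$ and $Q_j$ belong to the load $(v,j)$.
4. The $Q$-blocks of all masters.

The *middle* of a segment is the cut between its $P$-blocks and its $Q$-blocks. The switches open there are exactly the masters and the switches of that segment. There are $L$ masters and readers in total, so $d=2s(L+|Z|M)\le4sLM$.

The first attribute has one group $A\cup B$ for each switch. At every block boundary, we require its count to equal its count in $\pi$.

The second attribute has the following groups and quotas.

- The group $\Gamma_v$ contains the $B$-class of the master of $v$, the $A$-classes of the readers of $v$, and, if $v\in Z$, the $A$-class of the load $(v,1)$. At the middle of each segment containing a switch of $v$, its count must equal its count in $\pi$.
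- The group $\Gamma_J$ contains the $B$-classes of the readers of $J$. At the middle of the segment of $J$, its count must equal $s$. Its count there in $\pi$ is $0$.
- For $v\in Z$ and $j<M$, the group $\Gamma_{v,j}$ contains the $B$-class of the load $(v,j)$ and the $A$-class of the load $(v,j+1)$. At the middle of the segment of $v$, its count must equal its count in $\pi$.
- One last group contains all remaining classes.

All other quotas are the trivial ones, $0$ and $d$. Finally, let $\Lambda=(1+\eta)KM^2s^2$.

**Lemma 5.4.** *In the YES case of Lemma 5.3, some fair ranking $\sigma$ has $\kappa(\pi,\sigma)\le\Lambda$.*

*Proof.* Let $x$ be the $0/1$ solution. In every switch of a variable with $x_v=1$, exchange $A$ and $B$, keeping their internal orders. The quotas of the first attribute still hold.

At a block boundary, an open switch of $v$ changes the count of its $B$-class by $+x_vs$ and the count of its $A$-class by $-x_vs$. Other switches change nothing. At each constrained cut of $\Gamma_v$ or $\Gamma_{v,j}$, the two changes cancel. The count of $\Gamma_J$ is $s\sum_{v\in J}x_v=s$. So $\sigma$ is fair.

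In $K$ of the load segments, two adjacent intervals of length $Ms$ are exchanged. This creates $KM^2s^2$ inversions. Every other inversion involves one of the $2Ls$ candidates of the masters and readers. There are at most $2Lsd\le8L^2Ms^2\le\eta M^2s^2$ such inversions. ∎

**Lemma 5.5.** *In the NO case of Lemma 5.3, every $d^{1-\gamma}$-fair ranking $\sigma$ has $\kappa(\pi,\sigma)\ge2(1-\eta)^2KM^2s^2$.*

*Proof.* Let $V=d^{1-\gamma}$ and $\zeta=9LV/s$. Since $s\le d\le4sLM$, we have $V/s\le4LMs^{-\gamma}$. The choice of $s$ then gives
$$\zeta\le\frac{\eta}{20LM}.\tag{7}$$

*Step 1: each switch is described by one number.* Fix a switch. Let $A_P$ be the number of members of $A$ that $\sigma$ places in $P$, and define $A_Q$, $B_P$ and $B_Q$ likewise. Let $\theta=B_P/s\in[0,1]$.

The quotas of $A\cup B$ at the two ends of $P$, and at the two ends of $Q$, give $A_P+B_P\ge s-2V$ and $A_Q+B_Q\ge s-2V$. In particular, at most $4V$ members of the switch lie outside $P\cup Q$. Together with $A_P+A_Q\le s$ and $B_P+B_Q\le s$, these inequalities give
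$$A_P,\,B_Q\ge(1-\theta)s-4V,\qquad A_Q,\,B_P\ge\theta s-4V.\tag{8}$$

Compare $\sigma$ with $\pi$ at a block boundary. If the switch is open there, then by (8) the count of $B$ changes by $+\theta s$ and the count of $A$ changes by $-\theta s$, each up to an error of $4V$. If it is not open, each count changes by at most $4V$.

*Step 2: the masters nearly solve the equations.* Let $x_v$ be the value of $\theta$ for the master of $v$. Each constrained group of the second attribute is a union of at most $2L$ classes. So each of its quotas yields a linear relation among the values $\theta$, with error at most $(V+8LV)/s\le\zeta$. The groups $\Gamma_v$, $\Gamma_J$ and $\Gamma_{v,j}$ give
$$|\theta_{(J,v)}-x_v|\le\zeta,\qquad|\theta_{(v,1)}-x_v|\le\zeta,\qquad\Big|\sum_{v\in J}\theta_{(J,v)}-1\Big|\le\zeta,\qquad|\theta_{(v,j)}-\theta_{(v,j+1)}|\le\zeta.$$
Thus $x$ satisfies each equation to within $2L\zeta\le\eta/10$. Since we are in the NO case,
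$$\sum_{v\in Z}(2x_v-x_v^2)\ge(2-\eta)K.\tag{9}$$

Moreover, $|\theta_{(v,j)}-x_v|\le M\zeta$ for all $j$. Put $\nu=2M\zeta$. By (8), every load of $v$ satisfies
$$A_P,\,B_Q\ge(1-x_v-\nu)s,\qquad A_Q,\,B_P\ge(x_v-\nu)s.\tag{10}$$

*Step 3: counting inversions.* Fix $v\in Z$ and two of its loads $i<j$, with classes $A_i,B_i$ and $A_j,B_j$. Their blocks occur in the order $P_i,P_j,Q_i,Q_j$. The ranking $\pi$ orders their classes as $A_i,A_j,B_i,B_j$. Hence $\sigma$ inverts all pairs of the following six disjoint types.

| Earlier in $\pi$ | Later in $\pi$ | Nominal count, divided by $s^2$ |
|---|---|---|
| $A_i$, placed in $Q_i$ | $A_j$, placed in $P_j$ | $x_v(1-x_v)$ |
| $B_i$, placed in $Q_i$ | $B_j$, placed in $P_j$ | $(1-x_v)x_v$ |
| $A_j$, placed in $P_j$ | $B_i$, placed in $P_i$ | $(1-x_v)x_v$ |
| $A_j$, placed in $Q_j$ | $B_i$, placed in $Q_i$ | $x_v(1-x_v)$ |
| $A_i$, placed in $Q_i$ | $B_j$, placed in $P_j$ | $x_v^2$ |
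| $A_j$, placed in $Q_j$ | $B_i$, placed in $P_i$ | $x_v^2$ |

The last column sums to $2(2x_v-x_v^2)$. If $p,q\in[0,1]$, then two nonnegative numbers that are at least $p-\nu$ and $q-\nu$ have product at least $pq-2\nu$. So by (10), each type falls short of its nominal count by at most $2\nu s^2$.

Sum over all $v\in Z$ and all $i<j$. By (9) and $|Z|\le L$,
$$\kappa(\pi,\sigma)\ge\binom M2s^2\sum_{v\in Z}\big(2(2x_v-x_v^2)-12\nu\big)\ge M(M-1)s^2\big((2-\eta)K-6\nu L\big).$$
By (7), $6\nu L\le\eta\le\eta K$. Also $M-1\ge(1-\eta)M$. The claim follows. ∎

*Proof of Theorem 5.1.* For fixed $\varepsilon$ and $\gamma$, the construction takes polynomial time. The ratio between the bounds of Lemmas 5.5 and 5.4 is
$$\frac{2(1-\eta)^2}{1+\eta}\ge2-6\eta>2-\varepsilon.$$
An approximation algorithm would distinguish the two cases: run it for polynomial time, and check the violation and the cost of its output. ∎

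**The violation for one prefix.** We finish with the lower bound in Theorem 1.1. It is a direct consequence of the hardness of discrepancy.

**Proposition 5.6.** *There is a constant $c>0$ such that finding a $c\sqrt\Delta$-fair ranking is NP-hard, even when $T=\{k\}$ and a fair ranking is promised to exist.*

*Proof.* Charikar et al. (2011) proved the following for some constants $c',C>0$. Given at most $Cm$ subsets of $[m]$, it is NP-hard to distinguish discrepancy $0$ from discrepancy at least $c'\sqrt m$. We may assume that all sets have even size, since otherwise the discrepancy is not $0$.

Use the sets as groups, add $m$ candidates that belong to no group, and let $k=m$. Set both quotas of $G_a$ to $|G_a|/2$. A coloring of discrepancy $0$ gives a fair top-$k$ set, by padding one color class with the added candidates. Conversely, the top-$k$ set of a $V$-fair ranking defines a coloring of discrepancy at most $2V$. Since $\Delta\le Cm$, the constant $c=c'/(3\sqrt C)$ works. ∎

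## 6 Conclusion and Future Work

With overlapping groups, arbitrary prefix quotas and a small additive violation, the approximation threshold of rank aggregation is $1$ under the footrule and exactly $2$ under Kendall-tau. One algorithm approaches both thresholds. For top-$k$ lists, and for a constant number of prefixes with fixed $\varepsilon$, the violation $O(\sqrt\Delta)$ is also optimal.

Several questions remain. We do not know the optimal dependence of the violation on $d$ when every prefix is constrained. Our Kendall-tau lower bound uses two attributes, and quotas that are not proportional to the prefix length. It therefore leaves room for a factor below $2$ for disjoint groups, or for proportional quotas.
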